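\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Q{{\mathbb Q}}
\def\G{{\mathcal G}}
\def\V{{\mathcal V}}
\def\Hs{{\mathcal H}}
\def\fa{{\mathfrak a}}
\def\fg{{\mathfrak g}}
\def\fh{{\mathfrak h}}
\def\fn{{\mathfrak n}}
\def\ft{{\mathfrak t}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Dfn}{Definition}[section]

\title{\bf Finiteness of the stationary grids of the Lloyd algorithm for Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a Gaussian mixture on $\R^d$ has, at every level $N$, only finitely many stationary grids (fixed points of the Lloyd, or $k$-means, algorithm) when its covariance matrices are proportional and its means span an affine subspace of dimension at least $d-1$. For spherical components this condition is also necessary. With arbitrary covariances, finiteness holds for every mixture on the line, for every planar mixture with two distinct means, and for almost all means when there are at least $2d$ components. No assumption is made on the Hessian of the distortion. We also treat the normal distribution in the plane. In the isotropic case it has finitely many stationary grids up to rotation. Otherwise it has finitely many locally optimal grids, and finitely many stationary grids outside one explicit degenerate class. The proofs rest on a theorem of Ax--Schanuel type for the Gaussian measures of Voronoi faces.
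\end{abstract}

\section{Introduction}

Let $\mu$ be a probability distribution on $\R^d$ with a positive density and a finite second moment. A {\em grid} of level $N$ is an $N$-tuple $x=(x_1,\ldots,x_N)$ of pairwise distinct points of $\R^d$, called generators. Its Voronoi cells are the polyhedra
\[
C_i=\Big\{\xi\in\R^d:\ |\xi-x_i|=\min_j|\xi-x_j|\Big\},\qquad i=1,\ldots,N.
\]
One iteration of Lloyd's algorithm replaces each generator by the $\mu$-centroid of its cell. The fixed points are the {\em stationary grids}, also known as centroidal Voronoi tessellations or self-consistent points. They are the critical points of the {\em distortion}
\[
\G(x)=\int_{\R^d}\min_i|\xi-x_i|^2\,\mu(d\xi).
\]
The optimal quantizers, which achieve $e_N^2=\min\G$, are among them (see~\cite{GrLu}).

\medskip
Pag\`es and Yu~\cite[Theorem~2.1]{PY}, extending~\cite{EJR} to unbounded supports, showed that the Lloyd iterates are bounded when the starting grid satisfies $\G(x^{(0)})<e_{N-1}^2$ (the splitting method). They also showed that bounded iterates converge {\em provided the set of stationary grids is locally finite}. This proviso fails for the standard normal distribution when $d\ge2$, because of rotations. They expressed the hope that it holds for less symmetric inputs, their example being a normal distribution with distinct eigenvalues, and suggested checking that the Hessian of $\G$ is invertible at each stationary grid. Similar hypotheses underlie the asymptotic statistics of $k$-means~\cite{Po}.

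\medskip
Little is known about this question. In dimension one, log-concavity gives uniqueness (see~\cite{Ki,GrLu}), but mixtures are seldom log-concave. In higher dimension even the normal distribution has several local minima~\cite{GK}. Recent work identifies its optimal three-point quantizer and certifies that some sixteen-point grids are strict local minima up to rotation~\cite{GL1,GL2}. Portales, Cazelles and Pauwels~\cite{PCP} prove convergence of Lloyd's algorithm for compactly supported subanalytic densities by a Kurdyka--\L ojasiewicz inequality, which bypasses the question. We know of no explicit positive density in dimension $d\ge2$ for which finiteness had been proved at all levels.

\medskip
We prove it for large explicit classes of Gaussian mixtures. The difficulty is that the stationarity equations involve Gaussian measures of polyhedra. If there were infinitely many solutions, there would be an analytic arc of solutions. We show that along such an arc these measures are so independent of the generators that they can be perturbed formally while the equations are preserved. Each perturbation yields a direction in which the Hessian of $\G$ can be computed. We find enough directions of each sign to make the Hessian non-degenerate on the tangent space to the Zariski closure of the arc. This is absurd, since the tangent to the arc lies in its kernel.

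\medskip
The closest earlier arguments concern the critical points of a Gaussian mixture {\em density}. Their finiteness was recently deduced from Ax's theorem~\cite{Ax} by Wang in the homoscedastic case (see the account in~\cite{Ok}), and by Am\'endola and Rodriguez~\cite{AR} and Okuno~\cite{Ok} in general. There the critical point is a rational function of finitely many exponentials, which is not the case here. Our transcendence statement starts from the method of Ax, in the form given to it by Bl\'azquez-Sanz, Casale, Freitag and Nagloo~\cite{BCFN}. Their Theorem~A assumes a sparse Galois group, which excludes the tori that we need, so we give a full proof.

\medskip
Section~\ref{sec:2} contains the main theorem and its proof. Section~\ref{sec:3} deals with the normal distribution in the plane. The transcendence statement is proved in the Appendix.

\medskip
\noindent{\sc Notations:} $\bullet$ $(\cdot|\cdot)$ is the canonical inner product and $\varphi(z)=(2\pi)^{-d/2}e^{-|z|^2/2}$.

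\noindent$\bullet$ A {\em Nash} function or manifold is one that is both analytic and semialgebraic (see~\cite{BCR}).

\noindent$\bullet$ An {\em arc} is a non-constant real analytic map on an open interval.

\section{Stationary grids of Gaussian mixtures}\label{sec:2}

\subsection{The main result}

From now on
\[
\mu=\sum_{k=1}^n\pi_k\,{\cal N}(m_k,\Sigma_k),\qquad \pi_k>0,\quad \Sigma_k\mbox{ positive definite}.
\]
The signed Mahalanobis distance from $m_k$ to an oriented hyperplane $\Pi=\{(\nu|\xi)=b\}$ is
\[
h_k(\Pi)=\frac{b-(\nu|m_k)}{\sigma_k(\nu)},\qquad \sigma_k(\nu)=(\nu|\Sigma_k\nu)^{1/2}.
\]
For a grid $x$ and $I\subset\{1,\ldots,N\}$, consider the points whose nearest generators are exactly the $x_i$, $i\in I$. When this set is not empty, its closure is the {\em face} with label $I$. The {\em type} of $x$ is the list of the labels and dimensions of its faces. Faces of dimension $d-1$ are called {\em walls}. For a wall $W$ with label $\{i,j\}$, $i<j$, we write $h_k(W)$ for the value of $h_k$ on its hyperplane, oriented from $x_i$ to $x_j$.

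\begin{Dfn}
A grid $x$ is {\em rigid} if every grid close enough to $x$, with the same type and the same numbers $h_k(W)$, has the same Voronoi cells as $x$.
\end{Dfn}

\begin{Thm}\label{thm:main}
$(a)$ There is a finite constant $B(d,n,N)$ such that every mixture of $n$ normal distributions on $\R^d$ has at most $B(d,n,N)$ rigid stationary grids of level $N$.

\smallskip
\noindent$(b)$ In each of the following cases every grid is rigid, so that $\mu$ has finitely many stationary grids at every level:
\begin{itemize}
\item[(i)] the $\Sigma_k$ are proportional and the affine hull of the $m_k$ has dimension at least $d-1$ (this includes every mixture when $d=1$);
\item[(ii)] $d=2$, the $\Sigma_k$ are arbitrary and the $m_k$ are not all equal;
\item[(iii)] $n\ge 2d$, the $\Sigma_k$ are arbitrary and $(m_1,\ldots,m_n)$ lies outside a Lebesgue-null set which depends only on the $\Sigma_k$.
\end{itemize}
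$(c)$ If every $\Sigma_k$ is a multiple of the identity, then $\mu$ has finitely many stationary grids at every level if and only if the affine hull of the $m_k$ has dimension at least $d-1$.
\end{Thm}

Combined with the theorem of Pag\`es and Yu recalled above, this gives the following.

\begin{Cor}
In the cases listed in $(b)$, there are finitely many optimal quantizers at each level, and every bounded sequence of Lloyd iterates converges to one of finitely many grids. This applies to every starting grid with $\G(x^{(0)})<e_{N-1}^2$.
\end{Cor}

\noindent{\bf Remarks.} $\bullet$ Cases (i) and (ii) have no exceptional parameters. In particular they include any bifurcation values, where the Hessian is singular.

\smallskip
\noindent$\bullet$ Case (i) covers the Gaussian kernel smoothing, with any bandwidth, of any finite data set which affinely spans $\R^d$.

\medskip
The proof is given at the end of this section, after two preparatory steps.

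\subsection{Gaussian measures of the Voronoi faces}

Fix a component $k$ and pass to the {\em whitened} variable $z=\Sigma_k^{-1/2}(\xi-m_k)$. For a face $F$, viewed in this variable, let $z_F$ be the point of its affine hull nearest to $0$, and set
\[
q_F=|z_F|^2,\qquad \gamma_F=\int_F\varphi>0,
\]
where the integral is taken with respect to the $(\dim F)$-dimensional Lebesgue measure. Thus $q_C=0$ for a cell and $q_W=h_k(W)^2$ for a wall. If $F'$ is a facet of $F$, let $\nu_{FF'}$ be the outer unit normal of $F'$ within $F$, and put $a_{FF'}=(\nu_{FF'}|z_{F'})$. Then
\begin{equation}\label{eq:pyth}
q_{F'}=q_F+a_{FF'}^2.
\end{equation}
If $F''\subset F$ has codimension $2$ in $F$, let $\theta_{FF''}\in(0,\pi)$ be the dihedral angle of $F$ along $F''$.

We partition the set of grids into finitely many {\em strata}, each Nash diffeomorphic to a Euclidean space, on which the type is constant and the vectors $z_F$, $\nu_{FF'}$ of all the components are Nash functions. On a stratum we collect the $\gamma_F$ of all the components into one column vector $\gamma$, the index $k$ being understood. We order the faces by decreasing dimension and form the matrices
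\[
Q=\diag(q_F),\qquad P=(a_{FF'}),\qquad \Theta=(\theta_{FF''}),\qquad A=-\tfrac12\,dQ+dP+d\Theta,
\]
in which all unspecified entries are zero. So $A$ is an upper triangular matrix of $1$-forms.

We work with $H=\frac12\big(\int|\xi|^2\mu(d\xi)-\G\big)$ instead of $\G$. For the component $k$ put
\[
y_i=\Sigma_k^{1/2}x_i,\qquad w_i=\tfrac12|x_i|^2-(x_i|m_k),\qquad \ell_W=|y_i-y_j|\ \mbox{ if }W=C_i\cap C_j\mbox{ is a wall}.
\]
This component contributes $\pi_k\int\max_i\big((y_i|z)-w_i\big)\varphi(z)dz$ to $H$. Let $c$ be the row vector with entries $-\pi_kw_i$ on the cells, $\pi_k\ell_W$ on the walls and $0$ on the other faces. Its entries on the walls are {\em positive}.

The first identity below is a Gaussian form of Schl\"afli's formula, in the spirit of Plackett's reduction~\cite{Pl}.

\begin{Lem}\label{lem:system}
On each stratum the following holds.

\noindent$(a)$ $d\gamma=A\gamma$, and this system has an analytic, invertible, upper triangular matrix solution $Y$. In particular $dA=A\wedge A$.

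\noindent$(b)$ $H=c\gamma$, $dH=dc\,\gamma$ and $cA=0$. Moreover
\begin{equation}\label{eq:grad}
\nabla_{x_i}H=\int_{C_i}(\xi-x_i)\,\mu(d\xi)=\sum_k\pi_k\Big((m_k-x_i)\gamma_{C_i}-\sum_{W\subset C_i}\gamma_W\,\Sigma_k^{1/2}\nu_{C_iW}\Big),
\end{equation}
which we write $\nabla H=\Xi\gamma$ with a Nash matrix $\Xi$.
\end{Lem}

\noindent{\bf Proof.} $(a)$ Use a moving orthonormal frame with origin $z_F$ in the affine hull of $F$. Then $F=\{z:(\nu_j|z)\le a_j\}$, where $j$ runs over the facets $F_j$, and the density becomes $e^{-q_F/2}\varphi(z)$. Hence
\[
d\gamma_F=-\tfrac12\gamma_F\,dq_F+e^{-q_F/2}\sum_j\int_{F_j}\big(da_j-(d\nu_j|z)\big)\varphi(z).
\]
The vector $d\nu_j$ is tangent to $F_j$, and $-(d\nu_j|z)\varphi$ is the divergence of $\varphi\,d\nu_j$ on $F_j$. By the divergence theorem, a face $F''=F_j\cap F_l$ of codimension $2$ contributes $\gamma_{F''}$ times $(d\nu_j|\nu_{F_jF''})+(d\nu_l|\nu_{F_lF''})$. With $\beta=\pi-\theta_{FF''}$ we have $(\nu_j|\nu_l)=\cos\beta$ and $\nu_{F_jF''}=(\nu_l-\nu_j\cos\beta)/\sin\beta$. So this factor is $d(\cos\beta)/\sin\beta=d\theta_{FF''}$, which proves $d\gamma=A\gamma$.

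Let $E$ be a face with label $I$. The faces of the subgrid $(x_i)_{i\in I}$ are the tangent cones along $E$ of the faces $F\supset E$, and they have the same $q$, $a$ and $\theta$. Let $Y_{FE}$ be their Gaussian measures, and let the other entries of the column $E$ be zero. This column solves the same system, and $Y_{EE}>0$. Solutions of a linear system with analytic coefficients are analytic, and $0=d(dY)=(dA-A\wedge A)Y$.

\smallskip
\noindent$(b)$ The divergence theorem gives $\int_{C_i}z\varphi=-\sum_W\gamma_W\nu_{C_iW}$, where $\nu_{C_iW}=(y_j-y_i)/\ell_W$. This yields~\eqref{eq:grad} and $H=c\gamma$. Applied to $\sum_i\int_{C_i}\big((dy_i|z)-dw_i\big)\varphi$, it yields $dH=dc\,\gamma$. Hence $cA\gamma=0$. The same argument for each component and each subgrid gives $cAY=0$. $\quad\Box$

\medskip
We use the Pfaffian closure of the real field. It is o-minimal~\cite{Sp} and admits analytic cell decomposition~\cite{LS}. Moreover, a $C^1$ function $f$ on $\R^p$ is definable in it whenever $\partial_jf(s)=\Phi_j(s,f(s))$ for all $j$, with $\Phi_j$ definable and $C^1$ on $\R^{p+1}$~\cite{Sp}.

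\begin{Lem}\label{lem:omin}
The function $\G$ is definable, jointly in $x$ and in the parameters of $\mu$. Every infinite definable set of stationary grids contains an arc lying in one stratum.
\end{Lem}

\noindent{\bf Proof.} Lemma~\ref{lem:system}$(a)$ holds unchanged if the $m_k$ and $\Sigma_k$ are treated as additional variables. So each $\gamma_F$ is definable, by induction on $\dim F$, and so is $H=c\gamma$. An infinite definable subset of a stratum contains an analytic cell of positive dimension. $\quad\Box$

\subsection{The Hessian along an arc of stationary grids}\label{sec:arc}

Let $x(t)$ be an arc in a stratum. Its real Zariski closure is irreducible, of dimension $p$ say. A semialgebraic set of dimension less than $p$ contains $x(t)$ only for a discrete set of values of $t$. After shortening the arc, we may therefore choose a connected Nash manifold $\V$ of dimension $p$, open in the Zariski closure, which contains the arc, lies in the stratum, and on which $p$ of the coordinates, say $s_1,\ldots,s_p$, form a chart. Then
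\begin{equation}\label{eq:dense}
\mbox{a Nash function on $\V$ which vanishes on the arc vanishes on $\V$.}
\end{equation}

Let $\lambda$ denote a real-valued map on the analytic functions of $t$ which vanishes on constants. We apply it to matrices entry by entry. Let $\fa$ be the real Lie algebra of constant matrices generated by
\[
\lambda(Q)\ \mbox{ and }\ \lambda(\Theta)\quad(\lambda\mbox{ $\Q$-linear}),\qquad \lambda(P)\quad(\lambda\mbox{ $\R$-linear}).
\]
Then $\fa=\ft\oplus\fn$, where $\ft$ consists of the diagonal matrices $\lambda(Q)$ and $\fn$ is strictly upper triangular. The {\em weight} of the entry $(F,E)$ is the function $q_F-q_E$ of $t$, taken modulo constants. Since $\ft$ separates the weights, $\fa$ contains the weight components of its elements, and the components of non-zero weight lie in $[\ft,\fa]$. By~\eqref{eq:dense}, applied to the Nash functions $q$, $a$ and $e^{i\theta}$, the form $A$ takes its values in $\fa$, and so do $dQ$, $d\Theta$ and the increments of $\Theta$ on $\V$.

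Let $L$ be the field of meromorphic functions of $t$ generated over $\C$ by the restrictions to the arc of the Nash functions on $\V$ and of the entries of $Y$. It contains the entries of $\gamma$, since $\gamma$ is a constant combination of the columns of $Y$. A $\C$-linear derivation $D$ of $L$ acts on Nash functions by the chain rule, $Df=\sum_j\partial_jf\,Ds_j$, because they are algebraic over $\C(s_1,\ldots,s_p)$. Writing $A=\sum_jA_j\,ds_j$, we put $A(D)=\sum_jA_j\,Ds_j$. On $\gamma$ the chain rule can be violated in a prescribed way.

\begin{Pro}\label{pro:AS}
For every $g\in\fa$ there is a $\C$-linear derivation $D_g$ of $L$ such that
\[
D_g\gamma=\big(A(D_g)+g\big)\gamma .
\]
\end{Pro}

This is proved in the Appendix. We choose $D_g$ linearly in $g$.

A point $x(t)$ is called {\em generic} if $t$ avoids a countable set, which we enlarge tacitly. At such a point $\dot x\neq0$, the functions $D_gs_j$ have no pole, and each of the finitely many Nash functions used below is non-zero unless it vanishes on $\V$. In particular the Nash maps that we use have constant rank nearby, so the kernels of their differentials are tangent to their level sets.

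Assume now that the arc consists of stationary grids. At a generic point $x$, let $T=T_x\V$, let $J:T\to(\R^d)^N$ be the differential of $\nabla H$ along $\V$, and let
\[
\Hs(u,u')=(Ju|u'),\qquad u,u'\in T,
\]
be the Hessian of the restriction of $H$ to $\V$. Denote its positive and negative indices by $n_+$ and $n_-$. Note that $J\dot x=0$. Finally, set
\[
T_0=\{u\in T:\ dq_W(u)=0\mbox{ for all walls and all components}\},\qquad \kappa=\dim T-\dim T_0 .
\]

\begin{Pro}\label{pro:hess}
$(a)$ For every $g\in\fa$ we have $cg\gamma=0$ along the arc.

\noindent$(b)$ There is a linear map $g\mapsto u_g$ from $\fa$ to $T$ such that
\[
Ju_g=-\Xi g\gamma,\qquad \Hs(u_g,u)=-dc(u)\,g\gamma\quad(u\in T),\qquad \Hs(u_g,u_g)=cg^2\gamma .
\]
$(c)$ $n_+\ge\kappa$.

\noindent$(d)$ If $u$ is tangent to a curve of $\V$ along which the Voronoi cells do not change, then
\[
\Hs(u,u)=-\sum_i\mu(C_i)|u_i|^2.
\]
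\end{Pro}

\noindent{\bf Proof.} Let $f=b\gamma$, with $b$ a Nash row vector, be a function on $\V$ which is constant on the arc. Proposition~\ref{pro:AS} gives
\begin{equation}\label{eq:chain}
0=D_gf=\sum_j\partial_jf\,D_gs_j+bg\gamma\qquad\mbox{along the arc.}
\end{equation}
The function $f=H$ is constant on the arc and its partial derivatives vanish there, which proves $(a)$.

\smallskip
\noindent$(b)$ Let $u_g$ be the vector with coordinates ${\rm Re}\,(D_gs_j)(t)$. The real part of~\eqref{eq:chain} reads $df(u_g)=-bg\gamma$. Taking for $f$ the entries of $\Xi\gamma$, and then the functions $\partial_jH=\partial_jc\,\gamma$, gives the first two identities. By $(a)$ we may also take $f=cg\gamma$, so that
\[
dc(u_g)\,g\gamma+cgA(u_g)\gamma=-cg^2\gamma .
\]
Since $cA=0$, the second term equals $c[g,A(u_g)]\gamma$, which vanishes by $(a)$. This gives the third identity.

\smallskip
\noindent$(c)$ For $u\in T$ take $g=dQ(u)\in\ft$. As $q_C=0$ on the cells,
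\[
\Hs(u_g,u_g)=\sum_k\sum_W\pi_k\,\ell_W\,\gamma_W\,\big(dq_W(u)\big)^2 .
\]
This quadratic form in $u$ is positive definite on any complement of $T_0$.

\smallskip
\noindent$(d)$ The $x_i$ are the centroids of the fixed cells, so along the curve we have $H(x')=H(x)-\frac12\sum_i\mu(C_i)|x'_i-x_i|^2$. $\quad\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.} $(a)$ The rigid stationary grids form a definable set. Suppose that it is infinite. By Lemma~\ref{lem:omin} it contains an arc lying in a stratum. Let $x$ be a generic point of this arc. Every $u\in T_0$ is tangent to a curve of $\V$ on which all the $h_k(W)$ are constant. By rigidity the cells do not change along this curve near $x$. Proposition~\ref{pro:hess} then gives $n_-\ge\dim T_0$ and $n_+\ge\dim T-\dim T_0$. So $\Hs$ is non-degenerate, which contradicts $J\dot x=0$.

The set is therefore finite for every value of the parameters. In an o-minimal structure, the members of a definable family of finite sets have bounded cardinality. This gives $B(d,n,N)$.

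\smallskip
\noindent$(b)$ A cell is determined by the oriented hyperplanes of its walls. So it suffices to show that the semialgebraic map $\Pi\mapsto(h_k(\Pi))_k$ has finite fibres, that is, is not constant on any arc of hyperplanes. Along such an arc the direction of $\nu$ must vary, since $\nu$ and $h_1$ determine $b$, and
\begin{equation}\label{eq:tangent}
(\nu|m_k-m_1)=h_1\sigma_1(\nu)-h_k\sigma_k(\nu),\qquad k=1,\ldots,n.
\end{equation}

In case (i), normalize $\nu$ by $\sigma_1(\nu)=1$. The right-hand sides are then constant, so $\nu$ stays on a line. This line meets the ellipsoid $\{\sigma_1=1\}$ in at most two points, a contradiction.

In case (ii), \eqref{eq:tangent} holds on the whole unit circle by analyticity. Its left side is odd in $\nu$ and its right side is even. Hence $m_k=m_1$ for all $k$, a contradiction.

In case (iii), fix a unit tangent vector to the $d$-dimensional manifold of oriented hyperplanes. The derivative of $h_k$ in this direction is an affine function of $m_k$. It is not identically zero, because $\Pi\mapsto(\nu,b)/\sigma_k(\nu)$ is an immersion. So the tuples of means for which all these derivatives vanish at some unit tangent vector form a semialgebraic set of dimension at most $2d-1+n(d-1)<nd$. Outside this set the map is an immersion.

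\smallskip
\noindent$(c)$ Sufficiency is case (i). Suppose that the affine hull $M$ of the means has dimension at most $d-2$. Since $e_N\to0$, for large $N$ an optimal grid has a generator outside $M$. The rotations which fix $M$ pointwise preserve $\mu$ and produce infinitely many optimal grids. $\quad\Box$

\section{The normal distribution in the plane}\label{sec:3}

For a single normal distribution a wall can turn at a constant Mahalanobis distance from the mean, so grids need not be rigid. In the plane, the nilpotent part $\fn$ of $\fa$ controls these motions. We call a Voronoi vertex a {\em star} if its edges are those of an odd number, at least three, of straight lines crossing there.

\begin{Thm}\label{thm:plane}
Let $\mu={\cal N}(0,\Sigma)$ on $\R^2$ and let $N\ge1$.

\smallskip
\noindent$(a)$ If $\Sigma$ is a multiple of the identity, there are finitely many stationary grids of level $N$ up to rotation.

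\smallskip
\noindent$(b)$ If $\Sigma$ has distinct eigenvalues, only finitely many grids of level $N$ are local minima of $\G$, and only finitely many stationary grids of level $N$ have no star.
\end{Thm}

In particular, in case $(b)$ only finitely many stationary grids have no six generators on a circle.

Let $N\ge2$. We keep the setting of Section~\ref{sec:arc} and work in the whitened plane, whose faces are cells $C$, edges $e$ and vertices $v$. Put $h_{Ce}=a_{Ce}$, $|h_e|=\sqrt{q_e}$ and $r_v=|v|$. For $v\in e\subset C$ we have $v=h_{Ce}\nu_{Ce}+a_{ev}\nu_{ev}$. If $v\ne0$, set $\psi_{Cev}=\arg(h_{Ce}+ia_{ev})$. If $e,e'$ are the two edges of $C$ at $v$, then
\begin{equation}\label{eq:angle}
\theta_{Cv}\equiv\pi-\psi_{Cev}-\psi_{Ce'v}\pmod{2\pi}.
\end{equation}
The equation of the edge $e=C_i\cap C_j$, and the fact that the vectors $y_j-y_i$ add up to zero around a vertex, give
\begin{equation}\label{eq:balance}
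w_j-w_i=\ell_e\,h_{C_ie},\qquad \sum_{e\ni v}\ell_e\,\nu_{ev}=0 .
\end{equation}

Let $T_1\subset T_0$ be the subspace on which all the $dq_v$ and $d\theta_{Cv}$ vanish. Recall that either all the edges are parallel lines, or their union is connected. Hence along the level set tangent to $T_1$ all the edges turn through the same angle $s$, and the whitened tessellation undergoes the rotation $R_s$ about $0$. Let $T_2\subset T_1$ be the tangent space to the level set on which it does not move. Then $\dim T_1\le\dim T_2+1$, and $\Hs$ is negative definite on $T_2$ by Proposition~\ref{pro:hess}$(d)$.

\subsection{Deformations which keep the distances to the edges}

\begin{Lem}\label{lem:Z}
There is a subspace $Z\subset J(T)$, orthogonal to $T$ and made of vectors of the form $(\zeta_ix_i)_{1\le i\le N}$ with $\zeta_i\in\R$, such that $\dim Z\ge\dim T_0-\dim T_1$.
\end{Lem}

\noindent{\bf Proof.} We group the vertices according to their radius. At a generic point, equal radii are equal as functions on $\V$. Call a radius $r>0$ {\em moving} if $dr$ does not vanish on $T_0$. At the vertices of such a radius $a_{ev}\neq0$, by~\eqref{eq:pyth} and genericity.

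\smallskip
{\em Step 1: separating the radii.} Let $r$ be moving. Follow a curve of $\V$ through $x$ on which the $h_{Ce}$ are constant and $r$ varies. By~\eqref{eq:angle}, for $v\ne0$,
\[
\theta_{Cv}=\mbox{constant}+\sum_{e:\,v\in e\subset C}\sign(h_{Ce}a_{ev})\arcsin\big(|h_e|/r_v\big).
\]
Keep only the entries of $\Theta$ for which $r_v^2-r^2$ is constant on $\V$. They form one weight component, so their increments lie in $\fa$. Now the functions $\rho\mapsto\arcsin(\eta/\sqrt{\rho+\delta})$, for distinct pairs $(\eta,\delta)$ with $\eta>0$, are linearly independent modulo constants. Indeed their derivatives are non-zero multiples of $(\rho+\delta)^{-1}(\rho+\delta-\eta^2)^{-1/2}$, and these are separated by their branch points and then by their poles. Hence, for each $\eta>0$, the algebra $\fa$ contains the matrix $S^{r,\eta}$ with entries
\[
S^{r,\eta}_{Cv}=\sum_{e:\,v\in e\subset C,\ |h_e|=\eta}\sign(h_{Ce}a_{ev})\quad\mbox{if }r_v=r,
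\]
and zero elsewhere.

For $u\in T_0$, let $g^{r,u}$ be the matrix obtained from $d\Theta(u)$ by keeping only the vertices of radius $r$. It is a combination of the $S^{r,\eta}$, so it lies in $\fa$. If $0$ is a vertex, then $g^{0,u}\in\fa$ too. Indeed it is the component of weight zero of $d\Theta(u)$, because $d\theta_{Cv}(u)=0$ whenever $v\neq0$ and $dr_v(u)=0$.

\smallskip
{\em Step 2: the space $Z$.} Let $g=g^{r,u}$, with $r$ moving or zero, and let $\zeta^{r,u}=(\zeta_i)$ be the vector of its row sums over the cells. By~\eqref{eq:grad}, $Ju_g$ is a positive multiple of $(\zeta_ix_i)_i$. By Proposition~\ref{pro:hess}$(a)$, $\sum_i\zeta_iw_i=0$ on the arc, hence on $\V$. As $w_i=|x_i|^2/2$, differentiating shows that $(\zeta_ix_i)_i$ is orthogonal to $T$.

Let $Z$ be the span of these vectors. The angles at a vertex add up to $2\pi$, so $\sum_i\zeta_i=0$, and at most one generator is zero. Hence $\dim Z$ is the rank of the family $(\zeta^{r,u})$.

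\smallskip
{\em Step 3: each moving radius has an outer cell.} Let $r$ be moving. By~\eqref{eq:balance}, the identity $cS^{r,\eta}\gamma=0$ reads
\[
\sum_{(e,v):\ r_v=r,\ |h_e|=\eta}\ell_e\,\sign(a_{ev})=0\qquad(\eta>0).
\]
It also holds for $\eta=0$, because $\sum_{e\ni v}\ell_ea_{ev}=0$ and $|a_{ev}|=(r^2-|h_e|^2)^{1/2}$. So the sum over all the pairs $(e,v)$ with $r_v=r$ is zero.

An edge leaves $v$ towards the outside of the circle of radius $r$ exactly when $a_{ev}<0$. If $v$ has at most one such edge, then $\sum_{e\ni v}\ell_e\sign(a_{ev})>0$ by~\eqref{eq:balance} and the strict triangle inequality. Therefore some vertex $v$ of radius $r$ has two outward edges, which we may take adjacent. The cell $C$ between them has no other point in the closed disc of radius $r$. For $u\in T_0$ we have $d\psi(u)=\cot\psi\;dr(u)/r$. So, with $\psi,\psi'$ the two angles in~\eqref{eq:angle},
\[
\zeta^{r,u}_C=d\theta_{Cv}(u)=-\frac{\sin\theta_{Cv}}{\sin\psi\,\sin\psi'}\,\frac{dr(u)}r .
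\]
This is non-zero for a suitable $u$, whereas $\zeta_C^{r',u'}=0$ for all $r'<r$.

The family is thus triangular. Its rank is at least the number of moving radii plus the rank of $u\mapsto(d\theta_{C0}(u))_C$ on $T_0$, the latter being zero if $0$ is not a vertex. The forms $dr$, for $r$ moving, and the $d\theta_{C0}$ define $T_1$ inside $T_0$, which completes the proof. $\quad\Box$

\medskip
The restriction map $J(T)\to T^*$ has rank $n_++n_-$, and its kernel contains $Z$. Since $J\dot x=0$ and $n_+\ge\kappa$, we obtain
\begin{equation}\label{eq:count}
\dim T-1\ \ge\ \dim J(T)\ \ge\ n_++n_-+\dim Z\ \ge\ \dim T-\dim T_1+n_- .
\end{equation}

\subsection{Rotations}

The next two lemmas are needed because, when $\Sigma$ has distinct eigenvalues, $R_s$ is not a symmetry of the problem.

\begin{Lem}\label{lem:radial}
Suppose that $\Sigma$ has distinct eigenvalues and that the tessellation has a vertex. There is no arc of grids $x(s)$ whose whitened tessellation is the image of a fixed one by $R_s$ and such that $z_i(s):=R_s^{-1}\Sigma^{-1/2}x_i(s)=\rho_i(s)z_i(0)$ for all $i$, with analytic $\rho_i>0$.
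\end{Lem}

\noindent{\bf Proof.} Let $\{(\nu|z)=h\}$ be the line of an edge $C_i\cap C_j$ of the fixed tessellation, and write $z_i=z_i(0)$. The Voronoi property says that
\[
\rho_i(\nu|z_i)+\rho_j(\nu|z_j)=2h,\qquad \rho_jz_j-\rho_iz_i\ \mbox{ is parallel to }\ R_s^{-1}\Sigma^{-1}R_s\nu .
\]
In complex notation along the principal axes, the last vector is $\alpha\nu+\beta\omega\bar\nu$, with $\omega=e^{-2is}$ and $\alpha>|\beta|>0$. Its direction is encoded by its quotient by its conjugate,
\[
f_\nu(\omega)=\frac{\omega(\alpha\nu+\beta\omega\bar\nu)}{\alpha\omega\bar\nu+\beta\nu}.
\]
This is a non-constant rational function whose zeros are $0$ and $-\alpha\nu^2/\beta$. It follows that $z_i$ and $z_j$ are linearly independent and that $\rho_j/\rho_i$ is a M\"obius transform of $f_\nu$. Also $h\ne0$: otherwise $(\nu|z_i)\neq0$, and the first equation would make this ratio constant. By the first equation, each of $\rho_i,\rho_j$ is then constant or a M\"obius transform of $f_\nu$, and they are not both constant.

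Choose $i$ with $\rho_i$ non-constant. The cell $C_i$ has two non-parallel edges, with normals $\nu$ and $\nu'$. Then $f_{\nu'}$ is a M\"obius transform of $f_\nu$. Both vanish at $0$, so they have the same zeros. Hence $\nu'=\pm\nu$, a contradiction. $\quad\Box$

\begin{Lem}\label{lem:neg}
If $\kappa\ge1$, there is $g\in\fn$ with $\Hs(u_g,u_g)<0$.
\end{Lem}

\noindent{\bf Proof.} Choose $u\in T$ with $dq_F(u)\neq0$ for every non-constant $q_F$, and let $\tau\in\ft$ be the diagonal part of $A(u)$. The operator ${\rm ad}\,\tau$ is diagonalizable on $\fn$. Successive conjugations along the lower central series of $\fn$ therefore give $U\in\exp\fn$ such that $U^{-1}A(u)U=\tau+\tau'$, with $\tau'\in\fn$ commuting with $\tau$. Since $cA(u)=0$, the row vector $cU$ is supported by the faces with constant $q_F$.

The classes of the $q_F$ modulo constants generate a free abelian group, in which the edges generate a non-zero subgroup. Choose a non-trivial homomorphism of this subgroup to $\{\pm1\}$ and extend it to a homomorphism of the whole group to $\C^*$. Let $\chi$ be the diagonal matrix of its values. It normalizes $\fn\otimes\C$, and $cU\chi^{-1}=cU$. Hence
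\[
c\chi=c\,U\chi^{-1}U^{-1}\chi=c\exp X\qquad\mbox{for some }X\in\fn\otimes\C .
\]
In the plane $X^3=0$, and $cX\gamma=0$ by Proposition~\ref{pro:hess}$(a)$. So
\[
\tfrac12\,cX^2\gamma=c\chi\gamma-c\gamma=-2\sum_{e:\ \chi_e=-1}\ell_e\gamma_e<0 .
\]
The entries $X_{Ce}=U_{Ce}(1-\chi_e)$ are real, so $({\rm Im}\,X)^2=0$. Thus $g={\rm Re}\,X$ satisfies $cg^2\gamma<0$, and Proposition~\ref{pro:hess}$(b)$ applies. $\quad\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:plane}.} The case $N=1$ is trivial.

\smallskip
\noindent$(a)$ Up to rotation and relabelling, $x_1\in(0,\infty)\times\{0\}$. Suppose that infinitely many stationary grids satisfy this condition. Take an arc of them; the condition then holds on $\V$ near the arc. Since $H$ is rotation invariant, the computation in Proposition~\ref{pro:hess}$(d)$, applied to the grids rotated back by $R_s^{-1}$, gives
\[
\Hs(u,u)=-\sum_i\mu(C_i)\,\big|u_i-ds(u)\,R_{\pi/2}x_i\big|^2,\qquad u\in T_1 .
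\]
The vector $u_1$ is horizontal, so this vanishes only for $u=0$. Hence $n_-\ge\dim T_1$, which contradicts~\eqref{eq:count}.

\smallskip
\noindent$(b)$ Both sets in the statement are definable. It suffices to show that a generic point of any arc of stationary grids in a stratum is not a local minimum and has a star.

We have $n_-\ge\dim T_2\ge\dim T_1-1$. So equality holds throughout~\eqref{eq:count}, and
\begin{equation}\label{eq:equal}
n_-=\dim T_2=\dim T_1-1,\qquad n_+=\kappa,\qquad J(T)\cap T^\perp=Z .
\end{equation}

{\em There is a vertex.} Otherwise all the edges have a common normal $\nu$, and the whitened centroids $z_i=\Sigma^{-1/2}x_i$ are multiples of $\nu$. As $y_j-y_i=\Sigma(z_j-z_i)$ is parallel to $\nu$, this normal is an eigenvector of $\Sigma$. So it is constant on the arc, hence on $\V$, and $T_1=T_2$. This contradicts~\eqref{eq:equal}.

\smallskip
{\em The grid is not a local minimum.} Suppose that $\kappa=0$. By~\eqref{eq:equal}, $T$ is the direct sum of $T_2$ and the kernel of $\Hs$. So this kernel contains some $u\in T_1$ with $ds(u)=1$, and $Ju\in Z$. When the whitened tessellation rotates, its masses are constant and its centroids rotate with it. Therefore
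\[
(Ju)_i=\mu(C_i)\big(\Sigma^{1/2}R_{\pi/2}z_i-u_i\big).
\]
It follows that the linear system
\[
u\in T_1,\qquad ds(u)=1,\qquad \Sigma^{-1/2}u_i-R_{\pi/2}z_i=\varepsilon_iz_i\quad(1\le i\le N)
\]
has a solution $(u,\varepsilon)$ at every generic point of the arc. Its coefficients are Nash functions on $\V$. By~\eqref{eq:dense}, applied to its minors, it has an analytic solution on a neighbourhood of $x$ in $\V$. An integral curve of the vector field $u$ contradicts Lemma~\ref{lem:radial}. Hence $n_+=\kappa\ge1$, and $x$ is not a local minimum of $\G$.

\smallskip
{\em Some vertex has even degree.} Let $g$ be given by Lemma~\ref{lem:neg}. Then $\dim T_2=n_-\ge1$. In the original plane, adjacent generators are mirror images in their common edge. Around a vertex of odd degree the product of these reflections is a reflection. So when the tessellation is fixed, each generator around that vertex is confined to a line through it.

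Suppose that all the degrees are odd. If there is a bounded edge, an adjacent generator is confined to two distinct lines. It is then fixed, and so are all the others by reflection, which contradicts $T_2\neq0$. So there is a single vertex $\xi_0$, and $T_2$ is spanned by $u=(x_i-\xi_0)_i$. Here $d\ell_e(u)=\ell_e$ and $dw_i(u)=w_i+\delta$, with $\delta$ independent of $i$. Applying~\eqref{eq:chain} to $\sum_C\gamma_C=1$ gives $\sum_C(g\gamma)_C=0$. Hence
\[
\Hs(u_g,u)=-dc(u)\,g\gamma=-cg\gamma=0 .
\]
So $u_g$ and $u$ are orthogonal negative vectors, and $n_-\ge2>\dim T_2$, a contradiction.

\smallskip
{\em This vertex is a star.} Let $(a_j,b_j)$, $1\le j\le2m$, be the directions of its edges in the whitened plane, in cyclic order. Since $T_1\neq T_2$, the whitened tessellation is a Voronoi tessellation for each of the quadratic forms $R_s^{-1}\Sigma R_s$, with $s$ near $0$. Up to a factor, such a form is $|a+\tau b|^2$ for a unique $\tau$ in the upper half-plane. As $s$ varies, $\tau$ describes an arc of a circle contained in that half-plane.

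The product of the $2m$ reflections is a rotation about the vertex which fixes a generator, so it is the identity. This means that
\[
f(\tau)=\prod_{j=1}^{2m}(a_j+\tau b_j)^{(-1)^j}
\]
is real on the arc, hence on the whole circle. As $f$ is holomorphic in the upper half-plane, it is constant. Thus each line through the vertex carries as many edges of even index as of odd index. The edges therefore come in opposite pairs $(j,j+m)$ with $m$ odd. Finally $m\ge3$, since a vertex has degree at least three. $\quad\Box$

\medskip
\noindent{\bf Provisional remarks.} Theorem~\ref{thm:plane} does not settle the example of~\cite{PY} completely. In the plane we have not excluded a continuum of saddle points with stars. For a single normal distribution in dimension $d\ge3$, we only obtain finiteness of the rigid stationary grids. Our proof gives no value for $B(d,n,N)$.

\section{Appendix: proof of Proposition~\ref{pro:AS}}

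Let $K$ be the algebraic closure of $\C(s_1,\ldots,s_p)$ in $L$. It contains the Nash functions. All derivations and K\"ahler differentials are taken over $\C$. We view $A$ as a matrix over $\Omega_K\subset\Omega_L$, with $d\theta=d(e^{i\theta})/(ie^{i\theta})$. We use two classical facts.

\smallskip
\noindent{\bf (F1)} A subspace of $M^m$, where $M$ is a field, which is stable under a set of derivations of $M$ has a basis over their common constants. (The derivatives of a reduced echelon basis vanish at the pivots, so they are zero.)

\smallskip
\noindent{\bf (F2)} (Ax~\cite{Ax}; Rosenlicht~\cite[Proposition~4]{Ro}.) If $\sum_jb_j\,df_j/f_j+df=0$ in $\Omega_L$, with $b_j\in\C$ linearly independent over $\Q$, then $f$ and the $f_j$ are constant. Equivalently, for arbitrary $b_j\in\C$ this relation implies that $f$ is constant and that $\sum_jb_j\otimes f_j=0$ in $\C\otimes_{\mathbb Z}(L^*/\C^*)$.

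\begin{Lem}\label{lem:pole}
Let $f,\alpha,a_j\in K$ and $f_l\in K^*$, with each $a_j^2+\alpha$ constant. Suppose that
\[
df+\tfrac12f\,d\alpha=\sum_jb_j\,da_j+\sum_lb'_l\,df_l/f_l,\qquad b_j,b'_l\in\C .
\]
Then $f$ is constant, and $f=0$ if $\alpha$ is not constant.
\end{Lem}

\noindent{\bf Proof.} If $\alpha$ is constant, so are the $a_j$, and (F2) applies. Otherwise, work in the field generated by the given elements. Complete $\alpha$ to a transcendence basis and treat the other basis elements as constants. We are then in a function field of one variable. Suppose that $f\ne0$.

At a place where $\alpha$ is finite, the $a_j$ are finite and the right side has at most a simple pole. A pole of $f$ would give the left side a pole of order at least $2$. So $f$ is finite there.

At a pole of $\alpha$ of order $m$, the right side has order at least $-m/2-1$, and the left side has order exactly ${\rm ord}\,f-m-1$. So ${\rm ord}\,f\ge m/2>0$.

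Thus $f$ has a zero and no pole, which is impossible. $\quad\Box$

\medskip
Multiply $Y$ on the right by a constant matrix, so that $Y=I$ at some point $t_0$ of the arc. Put
\[
B=dY\,Y^{-1}-A,\qquad \fg=\{B(D):\ D\mbox{ a derivation of }L\}.
\]
We shall prove that the $L$-vector space $\fg$ equals $\fa\otimes L$. Since $B(D)=g$ means that $DY=(A(D)+g)Y$, this implies the proposition. Step~1 follows~\cite{Ax,BCFN}. In the language of differential Galois theory, Steps~2 and~3 show that the system is already in the reduced form of Kolchin and Kovacic.

\medskip
{\em Step 1: $\fg$ is a Lie algebra with a basis over $K$.} Let $\omega=Y^{-1}BY$. From $dA=A\wedge A$ we get $d\omega=-\omega\wedge\omega$. Let $M\supset L$ be the field of all meromorphic functions of $t$, with the derivation $\partial=d/dt$. Then $\omega(\partial)=0$, so the Lie derivative $d(\omega(\partial))+\iota_\partial d\omega$ vanishes in $\Omega_M$. Hence the space of $M$-linear relations between the entries of $\omega$ is stable under $\partial$, and by (F1) it is spanned by constant relations. The map $\Omega_L\otimes_LM\to\Omega_M$ is injective. So, by duality, the matrices $\omega(D)$ fill a space $\fh\otimes L$, where $\fh$ is a complex space of constant matrices. The identity
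\[
[\omega(D),\omega(D')]=\omega([D,D'])-D\omega(D')+D'\omega(D)
\]
shows that $\fh$ is a Lie algebra. So is $\fg=Y(\fh\otimes L)Y^{-1}$.

For $X=YhY^{-1}$ with $h\in\fh$, we have $DX=[A(D)+B(D),X]$. Therefore
\begin{equation}\label{eq:stable}
DX-[A(D),X]\in\fg\qquad\mbox{for all $X\in\fg$ and all $D$.}
\end{equation}
The derivations which vanish on $K$ satisfy $A(D)=0$, and their field of common constants is $K$. By (F1), $\fg$ has a basis over $K$.

\medskip
{\em Step 2: $\fg=\fg_0\otimes L$ for a complex Lie algebra $\fg_0$ of constant matrices, normalized by $\fa$.} We may assume that $\fg\ne0$. Let $f$ be the exterior product of a basis over $K$, and let $\varrho$ be the adjoint action on this exterior power. By~\eqref{eq:stable}, $Df-\varrho(A(D))f$ is a multiple of $f$.

Use the basis made of exterior products of elementary matrices. For such a product $I$, let $q_I$ be the sum of the $q_F-q_E$ over its factors $(F,E)$. Order the basis by increasing sum of the $\dim F-\dim E$. Then $\varrho(A)$ is triangular, with diagonal entries $-\frac12dq_I$. By~\eqref{eq:pyth}, its entry $\varrho_{II'}$ for $I'<I$ is an integer combination of forms $d\theta$ and of forms $da$ with $a^2=q_{I'}-q_I$.

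Normalize the first non-zero coordinate $f_{I_0}$ to $1$ and put $\alpha_I=q_I-q_{I_0}$. The coordinate $I_0$ identifies the multiplier as $\frac12Dq_{I_0}$, and we obtain
\[
df_I+\tfrac12f_I\,d\alpha_I=\sum_{I'<I}\varrho_{II'}f_{I'} .
\]
We claim that each $f_I$ is constant, and is zero unless $\alpha_I$ is constant. If this holds for all $I'<I$, then every $da$ which contributes to the right side has $a^2+\alpha_I$ constant, and Lemma~\ref{lem:pole} gives the claim for $I$.

So $f$ is a constant vector, which means that $\fg=\fg_0\otimes L$. The claim also shows that $f$ is an eigenvector of $\ft$, so $\ft$ normalizes $\fg_0$. By~\eqref{eq:stable}, every $A(D)$ normalizes $\fg$. Hence a linear form $b$ which vanishes on the normalizer of $\fg_0$ satisfies $b(dP+d\Theta)=0$. By (F2) it vanishes on all the generators $\lambda(P)$ and $\lambda(\Theta)$. Thus $\fa$ normalizes $\fg_0$.

\medskip
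{\em Step 3: $\fg_0=\fa\otimes\C$.} Write $Y=\Delta U$, where $\Delta=\exp\big(-\frac12(Q-Q(t_0))\big)$ is the diagonal of $Y$. Along the arc,
\[
\dot UU^{-1}=\Delta^{-1}(\dot P+\dot\Theta)\Delta\in\fn,\qquad U(t_0)=I.
\]
So $U=\exp\Lambda$ with $\Lambda(t)\in\fn$. The logarithm of a unipotent matrix is a polynomial in its entries, so $\Lambda\in\fn\otimes L$. Then
\[
B=d\Delta\,\Delta^{-1}+\Delta\Big(d\Lambda+\tfrac12[\Lambda,d\Lambda]+\cdots\Big)\Delta^{-1}-A .
\]
Each term takes its values in $\fa\otimes L$. For the first one, this is because integer relations between the $q_F$ modulo constants give multiplicative relations between the entries of $\Delta$. Thus $\fg_0$ is an ideal of the solvable algebra $\fa\otimes\C$.

Suppose that this ideal is proper. Then some non-zero linear form $b$ on $\fa\otimes\C$ vanishes on $\fg_0$ and on all commutators. In particular it vanishes on all elements of non-zero weight. Extend it linearly to all matrices. The relation $b(B)=0$ becomes
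\[
b(d\Delta\,\Delta^{-1})-b(d\Theta)+d\,b\big(\Lambda+\tfrac12Q-P\big)=0 .
\]
Along the arc the entries of $\Delta$ are positive, whereas the functions $e^{i\theta}$ have modulus one. So these two families generate subgroups of $L^*/\C^*$ with trivial intersection. By (F2), the two elements of $\C\otimes(L^*/\C^*)$ defined by $b(d\Delta\,\Delta^{-1})$ and by $b(d\Theta)$ vanish separately. This says that $b(\lambda(Q))=b(\lambda(\Theta))=0$ for every $\Q$-linear $\lambda$.

Finally, an entry of $\lambda(P)$ can be non-zero only if $a_{FF'}$ is not constant, and it then has non-zero weight by~\eqref{eq:pyth}. So $b(\lambda(P))=0$ as well. The form $b$ vanishes on the generators of $\fa$ and on all commutators, hence on $\fa\otimes\C$. This contradiction completes the proof. $\quad\Box$

\end{document}
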